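# Bandit Convex Optimization with Re-used Losses: Full-Information Regret from Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the re-use of information removes the price of bandit feedback in convex optimization. Suppose that an adversary plays at most $n$ distinct convex $1$-Lipschitz losses, in any order, on a convex subset of the unit ball of $\mathbb{R}^d$. The learner observes one function value per round. It knows neither the losses nor $n$, and it is never told which loss was played. We give an algorithm with regret $(1+\epsilon)\sqrt T+\widetilde{\mathcal O}(nd^9/\epsilon^4)$. The leading term is the dimension-free regret of full information, with its sharp constant. The algorithm rests on a result of independent interest: with gradient feedback, regret $(1+\epsilon)\sqrt T$ is attainable while playing only $\mathrm{poly}(d,\log T,1/\epsilon)$ distinct points. We also prove a lower bound of $\Omega(\min\{n,d\sqrt T,T\})$. Thus, the cost of new losses is linear in $n$, and the dimension returns to the leading term at $n=T^{1/2+o(1)}$.

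## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly picks a point of a convex set and sees only the value of an adversarial convex loss at that point. With gradient feedback, the regret for $1$-Lipschitz losses on the unit ball is $\sqrt T$ in every dimension [Zinkevich, 2003]. With values alone, it is larger by a power of the dimension $d$. The best general upper bound is $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ [Bakhtiari et al., 2026], and $\widetilde\Omega(d^{4/3}\sqrt T)$ is unavoidable [Rajaraman and Han, 2026].

Mohri and Yang [2016] proposed to reduce the cost of bandit feedback by predicting information that is used more than once. Their aim was a good rate in $T$ with a mild dependency on $d$. The lower bound shows that re-use by the learner alone cannot remove that dependency. But information can also be re-used by the environment, as when losses arise from a finite population of users or a finite set of scenarios. We ask how much of the price of bandit feedback remains in that case.

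We keep the standard protocol and measure a sequence by the number $n$ of distinct losses that it contains. For $n=1$, this is derivative-free minimization. For $n\ge2$, the order is adversarial and the observations carry no labels. Learning the losses is not an option either, since approximating even one convex function takes exponentially many evaluations. To our knowledge, no bound with a dimension-free leading term was known, even for $n=2$.

We show that the price of bandit feedback is *additive*. Our algorithm has regret

$$(1+\epsilon)\sqrt T+\mathcal O\big(nd^9\epsilon^{-4}\log^6T\big).$$

It needs no smoothness, strong convexity or knowledge of $n$. For fixed $d$ and $n=T^a$ with $a<1/2$, one function value per round is therefore asymptotically as good as the entire loss function. The exponent $1/2$ is exact: we show that $\mathcal O(d\sqrt T)$ distinct losses already force regret $\Omega(d\sqrt T)$ when $T\ge d^2$.

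Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 presents the algorithm. Section 5 states the guarantees and derives them from a sequence of lemmas, which are proved in the appendix.

## 2 Preliminaries

### 2.1 BCO scenario

Let $T\ge2$, and let $\mathcal K\subset\mathbb R^d$ be a compact convex subset of the unit ball that contains a ball of center $x_0$ and radius $r_0>0$. An oblivious adversary selects convex $1$-Lipschitz functions $f_1,\dots,f_T\colon\mathcal K\to\mathbb R$. At round $t$, the learner plays $x_t\in\mathcal K$ and observes $f_t(x_t)$. The regret of an algorithm $\mathcal A$ is

$$\mathrm{Reg}_T(\mathcal A)=\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)\Big]-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

We write $\mathcal F=\{f_1,\dots,f_T\}$ for the set of distinct losses and $n=|\mathcal F|$. For $L$-Lipschitz losses on a domain of radius $r$, all regret bounds are multiplied by $Lr$.

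We denote by $\|\cdot\|$ the Euclidean norm and by $e_1,\dots,e_d$ the standard basis, and we write $a_+=\max\{a,0\}$. For $M\succ0$, let $\|x\|_M^2=x^\top Mx$. The projections onto a convex set $\mathcal C$ in these two norms are $\Pi_{\mathcal C}$ and $\Pi^M_{\mathcal C}$. Logarithms are natural unless indicated otherwise.

### 2.2 Inexact gradient feedback

We will also use an auxiliary scenario, in which the learner plays $y_t\in\mathcal K$ and receives a vector $g_t$ with $\|g_t\|\le1$. The *error* of this feedback is

$$\gamma_t=\max_{x\in\mathcal K}\big\{f_t(y_t)+g_t^\top(x-y_t)-f_t(x)\big\}\in[0,4].$$

A subgradient has error $0$, and the vector $g_t=0$ has error at most $2$.

### 2.3 Centroids and covariances

**Lemma 1** ([Kannan et al., 1995, Grünbaum, 1960, Lovász and Vempala, 2007]). *Let $X$ be uniform on a convex body $\mathcal C\subset\mathbb R^d$, with mean $c$ and covariance $A^2$, where $A\succ0$.*

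1. *$\mathcal C$ contains $\{c+Au:\|u\|\le1\}$ and is contained in $\{c+Au:\|u\|\le d+1\}$.*
2. *Every closed half-space that contains $c$ contains $X$ with probability at least $1/e$.*
3. *If $b$ is affine and $b(X)$ has standard deviation $s>0$, then the density of $b(X)$ is at most $1/s$.*

## 3 Previous work

Kleinberg [2004] and Flaxman et al. [2005] obtained regret of order $T^{3/4}$ from one-point gradient estimates. Dekel et al. [2015] averaged these estimates over a window. Mohri and Yang [2016] then predicted the known part of that average, using the optimistic method of Rakhlin and Sridharan [2013].

Hu et al. [2016] showed that the analysis of Dekel et al. cannot be correct. There is a related gap in Lemma 6 of Mohri and Yang, where a past estimate is replaced by its mean inside an inner product with an iterate that depends on it. Their rate $\widetilde{\mathcal O}(d^{3/8}T^{11/16})$ also falls below the $\Omega(d\sqrt T)$ lower bound at $T=d^2$. We take our question from their work and use none of its bounds.

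Algorithms with $\sqrt T$ regret were given by Hazan and Li [2016], Bubeck et al. [2016], Fokkema et al. [2024] and Bakhtiari et al. [2026]. We borrow from this line of work the shrinking focus region and the restart upon negative regret. Our way of detecting curvature, by reweighting the sampled points, is related to the kernel method of Bubeck et al.

Other guarantees adapt to predictable losses [Hazan and Kale, 2011, Yu et al., 2026, Wang et al., 2026]. They concern linear losses or two-point feedback, and their measures of variation are of order $T$ for a random sequence of two functions. For general sequences, even two evaluations per round leave a regret of $\Theta(\sqrt{dT})$ [Duchi et al., 2015, Shamir, 2017].

For a single function, $\widetilde{\mathcal O}(d^2)$ evaluations suffice for high accuracy [Protasov, 1996, Lee et al., 2018], and this is nearly optimal [Kerger, 2026, Zhang et al., 2026]. We use the observation of Lee et al. that a convex function is nearly affine around a random point.

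Finally, online learning with few *switches* is well understood. Regret $\mathcal O(\sqrt T)$ requires $\Omega(\sqrt T)$ of them [Altschuler and Talwar, 2018, Sherman and Koren, 2021]. We will see that the number of *distinct points* can be polylogarithmic in $T$.

## 4 Algorithm

### 4.1 Making re-use predictable

Suppose that the learner keeps returning to a tiny neighborhood of one point. After a loss has appeared there $\widetilde{\mathcal O}(d)$ times, the stored values determine its gradient. The value seen at its next appearance then serves as a key for retrieving that gradient. Bandit feedback thus simulates gradient feedback, except on $\widetilde{\mathcal O}(nd)$ rounds per point. It remains to design a gradient method with optimal regret that visits very few points.

We round the iterate of gradient descent at random to $2d+1$ nearby points, and we replace those points only after the iterate has drifted. This raises two difficulties.

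First, the iterate may drift often. We handle this with optimism: the displacement since the last replacement is multiplied by $1+\epsilon$, as a bet that the drift will continue. The bet costs at most $\epsilon\sqrt T/2$, and it pays a fixed amount at every replacement. Many replacements therefore make the regret negative. We then restart with half the step size, which can happen only $\mathcal O(\log T)$ times.

Second, rounding is costly near a kink of the losses. But a large rounding cost certifies that much of the domain is worse than the linearized losses suggest. We discard that part and shrink the rounding pattern with the remaining region.

### 4.2 Description and pseudocode

Figure 1 presents the gradient method, FewActions. For $\epsilon\in(0,1]$, its parameters are

$$N=3d\log(2T),\qquad \lambda=1+6\sqrt{d+4\log T},\qquad \theta=32(\lambda+15),$$

$$\kappa=\frac{\epsilon}{8(d+1)^2N},\qquad \delta=\frac{\epsilon}{16\theta N},\qquad \rho=\frac{\delta^2\kappa}{4d}.$$

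For $\|w\|_1\le1$, Round$(w)$ returns $\mathrm{sign}(w_k)e_k$ with probability $|w_k|$ for each $k$, and returns $0$ otherwise. Its mean is $w$.

```
FewActions(ε)
 1  for R ← √T, 2√T, 4√T, ... do                                 ▷ epoch
 2     C ← K;  z ← 0;  Φ(·) ← 0
 3     while max_K Φ > −2R do                                    ▷ stage
 4        c ← centroid(C);  A ← Cov(C)^{1/2};  M ← R(I + κA⁻²);  z ← Π_C(z)
 5        S ← 0;  H ← 0;  P ← 0;  ℓ(·) ← 0;  B(·) ← 0
 6        while max{H, P} < θR and max_K (Φ + ℓ) > −2R do        ▷ round t
 7           v_t ← −(1+ε)M⁻¹S;  w_t ← A⁻¹v_t/δ;  u_t ← Round(w_t)
 8           y_t ← (1−δ)z + δ(c + A u_t);  m_t ← (1−δ)z + δ(c + A w_t)
 9           g_t ← Play(y_t)
10           S ← S + g_t;  H ← H + g_tᵀA(u_t − w_t);  P ← P + g_tᵀ(c − z)
11           ℓ(x) ← ℓ(x) + g_tᵀ(y_t − x);  B(x) ← B(x) + (u_t − w_t) g_tᵀ(x − m_t)
12           if SᵀM⁻¹S > ρR then { z ← Π_C^M(z − M⁻¹S);  S ← 0 } ▷ full block
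13        z ← Π_C^M(z − M⁻¹S)
14        φ ← ℓ − (‖B‖₁/2 − λR)₊;  Φ ← Φ + φ;  C ← {x ∈ C : φ(x) ≥ −10R}
```

*Figure 1: Pseudocode of FewActions. After round $T$, lines 13 and 14 are executed and the algorithm stops.*

A *block* is the run of rounds between two consecutive resets of $S$. It is *full* if it is ended by line 12. Each block uses at most $2d+1$ points. The functions $\ell$ and $B$ are affine, with values in $\mathbb R$ and $\mathbb R^d$ respectively, so $\varphi$ and $\Phi$ are concave. We call $\varphi$ the *surrogate regret* of the stage.

At line 7, we have $\|S\|_{M^{-1}}^2\le\rho R$. Hence, $\|A^{-1}v_t\|^2\le\|v_t\|_M^2/(\kappa R)\le4\rho/\kappa=\delta^2/d$, and so $\|w_t\|_1\le1$. By Lemma 1, both $y_t$ and its conditional mean $m_t$ lie in $\mathcal C$.

Our bandit algorithm, ReuseBCO, is FewActions with Play replaced by the procedure Recall of Figure 2. The parameters of Recall are

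$$h=\frac{r_0}{2T\sqrt d},\qquad \alpha=T^{-9},\qquad \zeta=hT^{-29}.$$

```
Recall(y)
 1  if y is requested for the first time then
 2     p ← (1 − 1/T)y + x₀/T + Uniform([0,h]^d);  s ← Uniform([0,1])
 3     attach an empty list to each of the points p, p + ζe_k, p + sζe_k  (k ≤ d)
 4  play a uniformly random one x_t of these 2d+1 points
 5  append the observed value o to the list of x_t
 6  for k ← 1 to d do
 7     find o₀, o₁, o₂ in the lists of p, p + ζe_k, p + sζe_k respectively, with
          |o₂ − (1−s)o₀ − s·o₁| ≤ 3αζ  and  |o₂ − o| ≤ 3ζ
 8     if there are none then return 0 else ĝ_k ← (o₁ − o₀)/ζ
 9  return the projection of ĝ onto the unit ball
```

*Figure 2: Pseudocode of Recall. Each requested point $y$ keeps its own $p$, $s$ and lists.*

The values found at line 7 may come from three different losses. The first test checks that they define a correct slope. The second checks that this slope applies to the current loss.

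## 5 Regret guarantees

We first state the results, and then analyze the two components of the algorithm and the lower bound.

### 5.1 Main results

**Theorem 1** (Regret with re-used losses). *Let $\epsilon\in(0,1]$. For every sequence of convex $1$-Lipschitz losses with $n$ distinct elements,*

$$\mathrm{Reg}_T(\textup{ReuseBCO})\le(1+\epsilon)\sqrt T+\mathcal O\big(nd^9\epsilon^{-4}\log^6T\big).$$

*The bound still holds if each observed value has an error of at most $\alpha\zeta$.*

Thus, $\mathcal O(\log(dT/r_0))$ binary digits after the point suffice. Some accuracy is necessary: under noise of constant variance, a single unknown linear loss already forces regret $\Omega(d\sqrt T)$.

**Theorem 2** (Optimal regret from few points). *In the scenario of Section 2.2, FewActions plays at most $W=\mathcal O(d^8\epsilon^{-4}\log^5T)$ distinct points, whatever the feedback. For each $x\in\mathcal K$, with probability at least $1-T^{-2}$,*

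$$\sum_{t=1}^T\big(f_t(y_t)-f_t(x)\big)\le(1+\epsilon)\sqrt T+2\sum_{t=1}^T\gamma_t.$$

Let $V(T,d,n)$ be the minimax bandit regret on the unit ball over sequences with at most $n$ distinct convex $1$-Lipschitz losses.

**Theorem 3** (Lower bounds).

1. *If $n\ge2$ and $k=\min\{d,\lfloor n/2\rfloor\}$, then $V(T,d,n)\ge\sqrt{T/(1+2/k)}$. This holds even with full information.*
2. *There is an absolute constant $c_0>0$ such that, for $n\ge1000+2\log_2T$,*
$$V(T,d,n)\ge c_0\min\{n,\,d\sqrt T,\,T\}.$$
*The losses used take values in $[0,\mathcal O(\log T)]$.*

The first part is standard, and it shows that the constant $1$ in Theorem 1 cannot be lowered. The second part needs a new construction. Running the usual hard instance for linear bandits for $n$ rounds gives only $d\sqrt n$. Together, Theorems 1 and 3 locate the transition.

**Corollary 1** (Phase transition). *Fix $d$ and let $n=\lceil T^a\rceil$. Then*

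$$\limsup_{T\to\infty}\frac{V(T,d,n)}{\sqrt T}\le1\quad\text{if }a<\tfrac12,\qquad\qquad \liminf_{T\to\infty}\frac{V(T,d,n)}{\sqrt T}\ge c_0d\quad\text{if }a>\tfrac12.$$

### 5.2 Analysis of FewActions

We first bound the surrogate regret and the number of blocks. These bounds are deterministic and hold for arbitrary feedback in the unit ball. We then compare the surrogate with the true regret. The proofs are in Appendix 7.1.

The *region* of a stage is the set $\mathcal C$ at its line 4.

**Lemma 2** (Algorithmic bound on the linearized losses). *Consider at most $N$ consecutive stages of one epoch, the last of which may be truncated after any round. Let $z_0$ be the value of $z$ after line 4 of the first stage, and let $k$ be the number of full blocks completed. For every $x$ in the region of the last stage,*

$$\sum_tg_t^\top(y_t-x)\le\frac R2\|z_0-x\|^2+\Big(\frac12+\epsilon\Big)R-\frac{k\epsilon\rho R}{2}.$$

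*In particular, the sum is at most $4R$. If the stages begin the epoch, it is at most $(1+\epsilon)R-k\epsilon\rho R/2$.*

The negative term is the gain from optimism. The next lemma turns a large rounding cost into geometric progress.

**Lemma 3** (Structural bound on the volume). *If a stage ends with $\max\{H,P\}\ge\theta R$, then line 14 multiplies the volume of $\mathcal C$ by at most $1-1/e$.*

Lemma 2 only covers comparators that have not been discarded. Concavity and the restart rule extend it to all of $\mathcal K$.

**Lemma 4** (Algorithmic bound on an epoch). *The region of every stage has positive volume. Every epoch has at most $N$ stages and at most $N+8/(\epsilon\rho)$ nonempty blocks. At its end, $\Phi\le(1+\epsilon)R$ on $\mathcal K$.*

**Lemma 5** (Structural bound on the true regret in terms of the surrogate). *Fix $x\in\mathcal K$. With probability at least $1-T^{-2}$, every stage satisfies*

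$$\sum_t\big(f_t(y_t)-f_t(x)\big)\le\varphi(x)+2\sum_t\gamma_t,$$

*where the sums run over the rounds of that stage.*

*Proof of Theorem 2.* Let the epochs have scales $R_i=2^i\sqrt T$ for $i=0,\dots,j$. Each epoch $i<j$ ends with $\Phi\le-2R_i$ on $\mathcal K$. By Lemma 4, the surrogate regrets of all stages sum to at most

$$(1+\epsilon)R_j-2\sum_{i<j}R_i=(1+\epsilon)R_j-2(R_j-R_0)\le(1+\epsilon)\sqrt T.$$

Lemma 5 now gives the regret bound.

Each round changes $\ell$ and $\|B\|_1/2$ by at most $2$ on $\mathcal K$, so $\Phi\ge-4T$. An epoch can therefore trigger a restart only if $R\le2T$, and there are $\mathcal O(\log T)$ epochs. Moreover,

$$\frac1{\epsilon\rho}=\mathcal O\big(d^3\theta^2N^3\epsilon^{-4}\big)=\mathcal O\big(d^7\epsilon^{-4}\log^4T\big).$$

Since each block uses at most $2d+1$ points, Lemma 4 gives the bound on $W$. $\square$

### 5.3 Analysis of Recall

The following lemma is proved in Appendix 7.2.

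**Lemma 6** (Algorithmic bound on the feedback error). *Assume that $d\le T$, that at most $W$ distinct points are requested, and that each observed value has error at most $\alpha\zeta$. Then $x_t\in\mathcal K$ and $\|x_t-y_t\|\le2/T$ for all $t$, and*

$$\mathbb E\Big[\sum_{t=1}^T\gamma_t\Big]\le2nW(2d+1)\big(1+\log(2d+1)\big)+80.$$

*Proof of Theorem 1.* The regret never exceeds $2T$, so we may assume that $d\le T$. Apply Theorem 2 to a minimizer $x$ of $\sum_tf_t$. Its failure event contributes at most $1$ to the expected regret, and replacing $y_t$ by $x_t$ contributes at most $2$. Thus,

$$\mathrm{Reg}_T\le(1+\epsilon)\sqrt T+2\,\mathbb E\Big[\sum_t\gamma_t\Big]+3.$$

Lemma 6 and the bound on $W$ complete the proof. $\square$

### 5.4 Lower bound analysis

We hide a few informative losses among many constant ones. The obstacle is that exact feedback exposes any value that has not been seen before. We therefore construct informative losses whose exposed values say nothing about where they were evaluated. The proof of the lemma is in Appendix 7.3.

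**Lemma 7** (Hiding behind constants). *There is a random nonnegative convex $1$-Lipschitz function $\chi\colon[-1,1]\to\mathbb R$ with the following properties.*

1. *The law of $\chi(z)$ restricted to $\mathbb R\setminus\{0,2,4,\dots\}$ does not depend on $z$.*
2. *$\mathbb P(\chi(z)=2j)=\pi_j(z)/28$, where $\pi_0(z)=2-2z$, $\pi_1(z)=5+2z-z^2$, and $\pi_j(z)=2^{1-j}(1+z^2)$ for $j\ge2$.*
3. *$\mathbb E[\chi(z)]-\mathbb E[\chi(-\frac12)]=\frac17(z+\frac12)^2$.*
4. *$\mathbb P(\max\chi>2J+2)\le2^{-J}$ for every integer $J\ge0$.*

*Proof of Theorem 3.* For the first part, draw linear losses whose gradients are independent and uniform on $\{\pm e_1,\dots,\pm e_k\}$, and let $G$ be the sum of the gradients. The expected regret of any learner is $\mathbb E\|G\|$. Since $\mathbb E\|G\|^2=T$ and $\mathbb E\|G\|^4\le T^2(1+2/k)$, Hölder's inequality gives the claim.

For the second part, let

$$q=\min\Big\{\frac{n}{1000\,T},\ \frac{d}{8\sqrt T},\ \frac12\Big\},$$

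and draw $\omega$ uniformly from $\{\pm d^{-1/2}\}^d$. The rounds are independent given $\omega$. With probability $q$, a round is *informative*, and $f_t(x)=\chi_t(\omega^\top x)$ for a fresh copy $\chi_t$ of $\chi$. Otherwise, $f_t$ is the constant $2j$, where $j\ge0$ is drawn with probability $2^{-j-1}$.

Let $\mu_z$ be the law of the observation when $\omega^\top x_t=z$. These laws agree outside the even integers. Bounding relative entropy by the chi-squared divergence gives

$$\mathrm{KL}(\mu_z\|\mu_{z'})\le\frac{q^2}{28^2}\sum_{j\ge0}2^{j+2}\big(\pi_j(z)-\pi_j(z')\big)^2\le\frac{16+128+32}{784}\,q^2(z-z')^2\le\frac{q^2(z-z')^2}{4}.$$

Let $\omega^k$ be $\omega$ with its $k$th sign flipped, and let $\mathrm{KL}_{\omega,k}$ be the relative entropy between the transcripts under $\omega$ and $\omega^k$. The chain rule gives $\mathrm{KL}_{\omega,k}\le\frac{q^2}{d}\sum_t\mathbb E_\omega[x_{t,k}^2]$. Hence, $\sum_k\mathrm{KL}_{\omega,k}\le q^2T/d$.

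The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most the relative entropy. By the Cauchy–Schwarz inequality,

$$\big|\mathbb E_\omega[x_{t,k}]-\mathbb E_{\omega^k}[x_{t,k}]\big|\le\sqrt{2\,\mathrm{KL}_{\omega,k}\big(\mathbb E_\omega[x_{t,k}^2]+\mathbb E_{\omega^k}[x_{t,k}^2]\big)}.$$

Now $\mathbb E[\omega^\top x_t]$ is the average over $\omega$ of $\sum_k\frac{\omega_k}{2}\big(\mathbb E_\omega[x_{t,k}]-\mathbb E_{\omega^k}[x_{t,k}]\big)$. A second application of Cauchy–Schwarz yields

$$\big|\mathbb E[\omega^\top x_t]\big|\le\frac1{2\sqrt d}\sqrt{\frac{q^2T}{d}}\cdot2\le\frac18.$$

By Lemma 7 and Jensen's inequality, the expected regret against $-\omega/2$ is at least $\frac{qT}{7}(\frac38)^2\ge qT/56$.

It remains to limit the number of distinct losses. Let $Z$ count the informative rounds, and set $J=\lceil\log_2(1000T)\rceil$. Call the sequence *bad* if $Z>n/2$, if some $\chi_t$ in use exceeds $2J+2$, or if a non-informative round uses a constant above $2J$. Then

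$$\mathbb E[Z1_{\rm bad}]\le\frac{2\,\mathbb E[Z^2]}{n}+qT\cdot T2^{-J}\le\frac{2qT(qT+1)}{n}+\frac{qT}{1000}\le\frac{qT}{200}.$$

The regret is always at most $2Z$. The sequences that are not bad therefore contribute at least $qT/56-qT/100\ge qT/200$ to its expectation, and one of them has expected regret at least $qT/200$. That sequence has at most $n/2+J+1\le n$ distinct losses, all with values in $[0,2J+2]$. $\square$

## 6 Conclusion

When losses recur, a learner that sees one unlabeled value per round attains the full-information regret, up to a charge of $\mathrm{poly}(d,\log T,1/\epsilon)$ for each distinct loss. A constant charge per loss is unavoidable until the regret reaches order $d\sqrt T$.

The optimal charge remains open. We have not optimized the exponent $9$, so our bound improves on the worst-case one only for long horizons. We have also not addressed running time: as written, the algorithm computes $\mathcal O(d\log^2T)$ exact centroids and covariances.

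## 7 Appendix

### 7.1 Proofs for the analysis of FewActions

The points $c+Au_t$, $c+Aw_t$, $c$ and $z$ all lie in the unit ball. Thus, $H$ and $P$ change by at most $2$ per round, and at all times

$$H,P\le\theta R+2\le2\theta R,\qquad \delta H\le R.\tag{1}$$

We will also use the identity

$$y_t=z+v_t+\delta(c-z)+\delta A(u_t-w_t).\tag{2}$$

*Proof of Lemma 2.* The regions are nested, so $x$ belongs to all of them. Consider a block, possibly truncated, with gradient sum $S$, and let $z'=\Pi_{\mathcal C}^M(z-M^{-1}S)$. Since the projection does not increase the distance to $x$,

$$S^\top(z-x)\le\tfrac12\|z-x\|_M^2-\tfrac12\|z'-x\|_M^2+\tfrac12\|S\|_{M^{-1}}^2.$$

Expanding the square of $S$ gives

$$\sum_tg_t^\top v_t=\frac{1+\epsilon}2\Big(\sum_t\|g_t\|_{M^{-1}}^2-\|S\|_{M^{-1}}^2\Big).\tag{3}$$

We have $\|g_t\|_{M^{-1}}^2\le1/R$. For a block of $\tau$ rounds, adding the two displays yields

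$$\sum_tg_t^\top(z+v_t-x)\le\tfrac12\|z-x\|_M^2-\tfrac12\|z'-x\|_M^2+\frac{(1+\epsilon)\tau}{2R}-\frac\epsilon2\|S\|_{M^{-1}}^2.$$

The distances telescope within a stage. By Lemma 1, for all $z\in\mathcal C$,

$$R\|z-x\|^2\le\|z-x\|_M^2\le R\|z-x\|^2+4\kappa R(d+1)^2.$$

The projection at line 4 does not increase $\|z-x\|$. Hence, the distance terms of all the stages sum to at most

$$\frac R2\|z_0-x\|^2+2N\kappa R(d+1)^2=\frac R2\|z_0-x\|^2+\frac{\epsilon R}4.$$

The terms in $\tau$ sum to at most $(1+\epsilon)R/2$, since $T\le R^2$. Each full block contributes a term below $-\epsilon\rho R/2$. By (1) and (2), replacing $z+v_t$ with $y_t$ adds $\delta(P+H)\le4\delta\theta R$ per stage, and at most $\epsilon R/4$ in total. This proves the main inequality.

The special cases follow from $\|z_0-x\|\le2$ in general, and from $\|\Pi_{\mathcal K}(0)-x\|\le1$ at the start of an epoch. $\square$

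*Proof of Lemma 3.* Suppose first that $P\ge\theta R$. By (3), the sum of $g_t^\top v_t$ over the stage is at most $R$. By (1) and (2),

$$\ell(c)=-(1-\delta)P+\sum_tg_t^\top v_t+\delta H\le-\frac{\theta R}2+2R<-10R.$$

Since $\varphi\le\ell$ and $\ell$ is affine, line 14 removes a closed half-space that contains $c$. The claim follows from Lemma 1.

Suppose now that $H\ge\theta R$. The $k$th coordinate of $B$ has gradient $G_k=\sum_t(u_{t,k}-w_{t,k})g_t$. For $X$ uniform on $\mathcal C$, the standard deviation of $B_k(X)$ is $s_k=\|AG_k\|$, and

$$\sum_ks_k\ge\sum_kG_k^\top Ae_k=H\ge\theta R.$$

By Lemma 1, $\mathbb P(|B_k(X)|<s_k/8)\le1/4$. By Markov's inequality, with probability at least $1/2$, the indices for which this event occurs carry at most half of $\sum_ks_k$. In that case, $\|B(X)\|_1\ge\theta R/16$. Lemma 2, applied to this single stage, gives $\ell(X)\le4R$. Therefore,

$$\varphi(X)\le(4+\lambda-\theta/32)R=-11R,$$

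and at least half of the volume is removed. $\square$

*Proof of Lemma 4.* Let $\Psi$ denote $\Phi+\ell$ during a stage and $\Phi$ between stages. This function is concave and $2T$-Lipschitz. We show by induction on the steps of an epoch that at most $N$ stages have begun, that their regions have positive volume, and that

$$\{x\in\mathcal K:\Psi(x)>-4R\}\subset\mathcal C.\tag{4}$$

All three claims hold initially.

*A round preserves (4).* By line 6, there is a point $x^\circ$ with $\Psi(x^\circ)>-2R$ before the round. It lies in $\mathcal C$ by (4). After the round, $\Psi(x^\circ)>-2R-2\ge-4R$.

Suppose that now $\Psi(x)>-4R$ for some $x\in\mathcal K\setminus\mathcal C$. Let $x'$ be the last point of $\mathcal C$ on the segment from $x^\circ$ to $x$. By concavity, $\Psi(x')>-4R$. By continuity, some earlier stage of the epoch has $\varphi(x')=-10R$. We apply Lemma 2 at $x'$ separately to the stages before and after that one. Since $\varphi\le\ell$ in every stage,

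$$\Psi(x')\le2R-10R+4R=-4R,$$

which is a contradiction.

*Line 14 preserves (4).* This line does not increase $\Psi$. A point that it removes has $\varphi(x)<-10R$, so Lemma 2 gives $\Psi(x)<2R-10R$.

*The number of stages.* Suppose that a new stage begins after $j$ completed stages. By line 3, there is a point $x^\circ$ with $\Psi(x^\circ)>-2R$. The Lipschitz bound and (4) imply that

$$x^\circ+\frac1{2T}(\mathcal K-x^\circ)\subset\mathcal C.$$

In particular, $\mathcal C$ has positive volume. Each completed stage ended with $\max\{H,P\}\ge\theta R$, since otherwise it would have ended the epoch. Lemma 3 gives $(1-1/e)^j\ge(2T)^{-d}$, so $j+1\le2.2\,d\log(2T)+1\le N$. This completes the induction.

At the end of the epoch, Lemma 2 gives $\Phi\le(1+\epsilon)R$ on $\mathcal C$, and (4) gives $\Phi\le-4R$ on the rest of $\mathcal K$.

Finally, let $k$ be the number of full blocks completed before the last round of the epoch. Just before that round, some $x^\circ\in\mathcal C$ satisfies

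$$-2R<\Psi(x^\circ)\le2R-k\epsilon\rho R/2.$$

Thus, $k<8/(\epsilon\rho)$. Every nonempty block either begins a stage or follows one of these $k$ blocks. $\square$

*Proof of Lemma 5.* For $\sigma\in\{\pm1\}^d$, define

$$\beta_t=\tfrac12\sigma^\top(u_t-w_t)\in[-1,1],\qquad X_t=f_t(m_t)-f_t(y_t)+\beta_t\big(f_t(x)-f_t(m_t)\big).$$

Given the past, $\beta_t$ has mean zero and $y_t$ has mean $m_t$. By Jensen's inequality, the conditional mean of $X_t$ is nonpositive. Also, $|X_t|\le4$. By Azuma's inequality, the sum of $X_t$ over a fixed interval exceeds $(\lambda-1)\sqrt T$ with probability at most $e^{-d}T^{-4}$. With probability at least $1-T^{-2}$, this happens for no interval and no $\sigma$. We work on that event.

For $x'\in\mathcal K$, let

$$D_t(x')=f_t(x')-f_t(y_t)-g_t^\top(x'-y_t)+\gamma_t\ge0.$$

The regret of a stage against $x$ equals $\ell(x)-\sum_tD_t(x)+\sum_t\gamma_t$. Since $D_t\ge0$ and $|\beta_t|\le1$,

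$$D_t(x)+D_t(m_t)\ge\beta_t\big(D_t(m_t)-D_t(x)\big)=\beta_t\big(g_t^\top(x-m_t)+f_t(m_t)-f_t(x)\big).$$

Moreover, $D_t(m_t)=f_t(m_t)-f_t(y_t)+\delta g_t^\top A(u_t-w_t)+\gamma_t$. Summing over the stage and using (1), we obtain

$$\sum_tD_t(x)+\sum_t\gamma_t\ \ge\ \tfrac12\sigma^\top B(x)-\delta H-\sum_tX_t\ \ge\ \tfrac12\sigma^\top B(x)-\lambda R.$$

The left side is nonnegative and does not depend on $\sigma$. It is therefore at least $(\|B(x)\|_1/2-\lambda R)_+$, which proves the lemma. $\square$

### 7.2 Proofs for the analysis of Recall

*Proof of Lemma 6.* Since $h\sqrt d+\zeta\le r_0/T$, each point attached to $y$ has the form $(1-1/T)y+x'/T$ with $x'\in\mathcal K$. It thus lies in $\mathcal K$, within $2/T$ of $y$. Almost surely, every loss is differentiable at every base point $p$.

*A good event.* Fix a requested point and an axis $k$. We claim that, with probability at least $1-35T^{-4}$ over $(p,s)$, the following statements hold for all $f,f',f''\in\mathcal F$.

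- (a) Along the segment from $p$ to $p+\zeta e_k$, the right derivative of $f$ is within $\alpha$ of $\partial_kf(p)$.
- (b) If $|f(p)-f'(p)|\le6\zeta$, then $|\partial_kf(p)-\partial_kf'(p)|\le3\alpha$.
- (c) If $|f''(p+s\zeta e_k)-(1-s)f(p)-sf'(p+\zeta e_k)|\le5\alpha\zeta$, then
$$\Big|\frac{f'(p+\zeta e_k)-f(p)}\zeta-\partial_kf''(p)\Big|\le T^{-2}.$$

Here, $f'$ and $f''$ denote losses, not derivatives. We use $n\le T$ in the estimates below.

Condition on the other coordinates of $p$, and divide the range of $p_k$ into $T^{14}$ equal cells. Call a cell *irregular* if the right derivative of some loss increases by more than $\alpha$ within it. These derivatives are nondecreasing and lie in $[-1,1]$, so there are at most $2n/\alpha$ irregular cells. The probability that $p_k$ lies in an irregular cell, or within $\zeta$ of the right end of its cell, is at most $2T^{-4}+T^{-15}$. Outside this event, (a) holds.

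Now fix a regular cell and a pair $f,f'$. If their derivatives differ by more than $3\alpha$ somewhere in the cell, then $f-f'$ is monotone on the cell, with slope at least $\alpha$ in absolute value. The set where $|f-f'|\le6\zeta$ then has length at most $12\zeta/\alpha$, which is a fraction $12T^{-6}$ of the cell. Summing over pairs, (b) adds at most $12T^{-4}$ to the failure probability.

Next, fix $p$ satisfying (a), and a triple of losses that violates the conclusion of (c). The expression in the hypothesis of (c) is then monotone in $s$, with slope at least $\zeta T^{-2}/2$ in absolute value. It lies in $[-5\alpha\zeta,5\alpha\zeta]$ with probability at most $20T^{-7}$. Summing over triples adds at most $20T^{-4}$, which proves the claim.

Each pair $(p,s)$ is drawn with fresh randomness. There are at most $T$ requested points and $d\le T$ axes. Hence, (a)–(c) hold for all of them with probability at least $1-35T^{-2}$. The complementary event contributes at most $4T\cdot35T^{-2}\le70$ to $\mathbb E[\sum_t\gamma_t]$. We now work on the good event.

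*Successful searches are accurate.* Suppose that line 7 finds values that came from losses $f,f',f''$. Allowing for observation errors, the first test implies the hypothesis of (c). The second test implies $|f''(p)-f_t(p)|\le6\zeta$. By (b) and (c),

$$|\hat g_k-\partial_kf_t(p)|\le T^{-2}+5\alpha\le2T^{-2}.$$

If all $d$ searches succeed, then $\|g_t-\nabla f_t(p)\|\le2/T$. By convexity,

$$\gamma_t\le2\|g_t-\nabla f_t(p)\|+2\|p-y_t\|\le8/T.$$

Such rounds contribute at most $8$ in total.

*Failed searches are rare.* Suppose that $f_t$ has been observed at all $2d+1$ points attached to $y_t$. By (a) and the Lipschitz condition, its own values pass both tests on every axis, so no search fails.

Fix a loss and an index $i\le W$. Whenever this loss meets the $i$th distinct requested point, line 4 makes a fresh uniform choice. By the coupon collector bound, the expected number of such rounds until all $2d+1$ points have been chosen is at most $(2d+1)(1+\log(2d+1))$. There are at most $nW$ such pairs, and a failed search gives $\gamma_t\le2$. Adding the three contributions proves the lemma. $\square$

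### 7.3 Proofs for the lower bound

*Proof of Lemma 7.* For $\sigma\in\{+1,-1\}$, define affine functions on $[-1,3]$ by

$$G_{-1}^\sigma=0,\qquad G_0^+=2,\qquad G_0^-=0,\qquad G_j^\sigma(u)=2^{1-j}(3-u)\quad(j\ge1).$$

For each level $j\ge0$, sign $\sigma$ and $u\in[-1,1]$, we assign weights to two functions of $z$:

- the line $2j+u+\sigma z$ has density $G_{j-1}^\sigma(u+2)$ in $u$;
- the hinge $2j+(u+\sigma z)_+$ has density $b_j^\sigma(u)=G_j^\sigma(u)-G_{j-1}^\sigma(u+2)$ in $u$.

All the densities are nonnegative, since

$$b_0^+=2,\qquad b_0^-=0,\qquad b_1^+=1-u,\qquad b_1^-=3-u,\qquad b_j^\sigma=2^{1-j}(1+u)\quad(j\ge2).$$

Level $0$ has total mass $4$, and level $j\ge1$ has total mass $12\cdot2^{1-j}$. The overall mass is $28$, and we let $\chi$ have the normalized law.

Every function used is convex and $1$-Lipschitz. It is also nonnegative, because level $0$ has no lines. Functions of level $j$ are at most $2j+2$, and the levels above $J$ have probability $\frac{24}{28}2^{-J}$. This proves the fourth property.

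Fix $z$ and a value $2j+y$ with $0<y<2$, and set $u=y-\sigma z\in(-1,3)$. If $u\le1$, this value is produced by the lines and hinges of level $j$, whose combined density is $G_j^\sigma(u)$. If $u>1$, it is produced by the line of level $j+1$ with parameter $u-2$, whose density is again $G_j^\sigma(u)$. The density of $\chi(z)$ at $2j+y$ is therefore

$$\frac{G_j^+(y-z)+G_j^-(y+z)}{28}.$$

Since $G_j^+$ and $G_j^-$ have the same slope, this does not depend on $z$. This proves the first property.

A hinge of level $j$ takes the value $2j$ when $u\le-\sigma z$. Hence,

$$\pi_j(z)=\int_{-1}^{-z}b_j^+(u)\,du+\int_{-1}^{z}b_j^-(u)\,du,$$

which evaluates to the expressions in the second property.

Finally, $\sum_{j\ge2}j2^{1-j}=3$. Up to an additive constant, $\mathbb E[\chi(z)]$ is thus equal to

$$\frac1{28}\sum_{j\ge0}2j\,\pi_j(z)=\frac{2(5+2z-z^2)+6(1+z^2)}{28}=\frac17\Big(z+\frac12\Big)^2+\frac{15}{28}.$$

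This proves the third property. $\square$
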